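# The Price of Certifying Lipschitz Continuous Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz bound for a Transformer is usually certified by composing bounds for its layers. Gradient-descent-type Transformers can approximate every scalar in-context map that is $1$-Lipschitz in the query and $C$-Lipschitz in the context for the Wasserstein-$1$ distance. However, this guarantee does not control the certified constants of the approximants. In this work, we determine how large these constants must be, with no restriction on depth or width. For a fixed query bound above one, the optimal context certificate at accuracy $\varepsilon$ has order $C\sqrt{N(\varepsilon/C)}$, where $N$ is the packing number of the token set. For a finite vocabulary and no query bound, its limit is exactly $C$ times a Banach–Mazur distance. We also show that the two certificates compete. On the cube $[0,1]^d$, $d\ge2$, with attention steps bounded away from their maximal size, a query certificate $q\in[1,2]$ costs a context certificate of sharp order $\varepsilon^{-d/2}(q-1+\varepsilon)^{-1/2}$. For a context-dependent rotation, we find the exact trade-off curve for all admissible step sizes.

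## 1 Introduction

A Lipschitz bound limits how far a perturbation of the input can move a prediction. The bound of a deep network is hard to compute, so Lipschitz architectures are designed to supply one layer by layer. For context-free networks, this procedure has recently been shown to lose nothing: every $1$-Lipschitz map between Euclidean spaces is a locally uniform limit of networks whose layers are all $1$-Lipschitz (Goujon, 2026; Murari et al., 2026).

A Transformer has two inputs, a query $x$ and a context, which is modeled by a probability measure $\mu$. Furuya, Murari and Schönlieb (2026) introduced Transformers whose attention and MLP layers are gradient steps for convex potentials. By composing the estimates for single layers, they obtain a Lipschitz bound in each input (their Lemma 6). They also prove that every scalar map which is $1$-Lipschitz in $x$ and $C$-Lipschitz in $\mu$ is a uniform limit of such Transformers with the same two constants (their Theorem 8).

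These two statements concern different constants. The approximants in Theorem 8 have the right constants because the hypothesis class is intersected with the target class. The bounds that their layers provide may be much larger. We therefore ask: *how large must the layerwise bounds of an accurate approximant be?*

We show that the context bound must diverge on every infinite token set, and we find its sharp rate. There are two causes. First, attention averages the context in a Hilbert space, while the Wasserstein-$1$ distance is far from Hilbertian. Second, attention acts on the query through a gradient field, which makes it expensive to move queries around a closed loop.

### 1.1 Related work

**Lipschitz-constrained neural networks.** Scalar universality under Lipschitz constraints was proved by Anil et al. (2019) for GroupSort networks and by Murari et al. (2025) for gradient-step ResNets. Goujon (2026) and Murari et al. (2026) settled the Euclidean vector-valued case with layerwise constraints. Our upper bounds use Goujon's theorem. Our lower bounds show that its analogue fails for in-context maps.

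**Regularity of Transformers.** Kim et al. (2021), Castin et al. (2024) and Cole et al. (2026) estimate the regularity of attention with given weights. Bohbot et al. (2025) and Chen et al. (2026) estimate the effect of sampling the context. We instead minimize over all weights that approximate a given target. The proof of Lemma 10 adapts the coupling used in propagation of chaos (Sznitman, 1991). The point of our version is that its constant is the layerwise certificate itself.

**Geometry of the Wasserstein distance.** Vayer and Gribonval (2023) use sampling rates to show that a kernel norm cannot in general control a Wasserstein distance. This is the closest precedent for Theorem 5, but it concerns one fixed feature map. A deep Transformer chooses its features according to the query and to what earlier layers have read. Our nearest-neighbor perturbations follow the construction of $\ell_1$ subspaces by Dilworth et al. (2020). Lemma 11 rests on the cyclic monotonicity of convex gradients (Rockafellar, 1966). We know of no earlier trade-off between query and context certificates.

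### 1.2 Contributions

- **The price of the context certificate.** We determine its order on every compact token set, and its exact limit on every finite vocabulary (Theorem 5).
- **A sharp trade-off between query and context.** We determine the joint dependence on the accuracy and the query certificate, for attention steps bounded away from their maximal size. Certifying nonexpansiveness in the query raises the exponent from $d/2$ to $(d+1)/2$ (Theorem 6).
- **An exact trade-off curve.** For a smooth target that depends on one moment of the context, we find all attainable pairs of certificates (Theorem 7).

## 2 Preliminary

### 2.1 Notation

We write $|\cdot|$ for Hilbert norms and $\|\cdot\|$ for the spectral norm. The norm of an affine map is that of its linear part. The token set $\Omega\subset\mathbb R^d$ is compact and has at least two points. We let $N(r)$ be the largest size of a subset of $\Omega$ with pairwise distances at least $r$. Comparing volumes gives
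$$N(r/k)\le(2k+1)^dN(r),\qquad k\ge1.\tag{1}$$
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d$.

For a signed measure $\xi$ of total mass zero, let $\|\xi\|_{\rm KR}=\sup\{\int\varphi\,d\xi:\operatorname{Lip}\varphi\le1\}$, so that $W_1(\mu,\nu)=\|\mu-\nu\|_{\rm KR}$. A *feature map* is a $1$-Lipschitz map $\Phi$ from $\Omega$ to a Hilbert space. We write $\Phi\xi=\int\Phi\,d\xi$. For measures of mass zero, $|\Phi\xi|\le\|\xi\|_{\rm KR}$. Hence, for such measures $\xi_j$ and independent uniform signs $\sigma_j$,
$$\mathbb E\Big|\Phi\sum_j\sigma_j\xi_j\Big|^2\le\sum_j\|\xi_j\|_{\rm KR}^2.\tag{2}$$

We fix $C>0$ and $m\ge1$, and set $\mathcal X=\mathcal P(\Omega)\times\Omega$. The target class $\mathcal C_{1,C}$ consists of the maps $\Lambda^*:\mathcal X\to\mathbb R^m$ with
$$|\Lambda^*(\mu,x)-\Lambda^*(\nu,y)|\le|x-y|+CW_1(\mu,\nu).$$

We use two classical results. By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends with the same constant. By John's theorem, every $n$-dimensional normed space has a Euclidean norm with $|\xi|\le\|\xi\|\le\sqrt n\,|\xi|$.

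### 2.2 Lipschitz MLP layer

An MLP layer is a map of $\mathbb R^h$ of the form
$$F(z)=z-\tau W^\top\operatorname{ReLU}(Wz+b),\qquad \tau\ge0,\quad\tau\|W\|^2\le2.$$
It is $1$-Lipschitz (Furuya et al., 2026, Lemma 1). The next lemma restates Goujon's theorem for these layers.

**Lemma 1.** *Let $S\subset\mathbb R^n$ be compact, let $g:S\to\mathbb R^{n'}$ be $1$-Lipschitz, and let $\varepsilon>0$. There is a $1$-Lipschitz map $\tilde g$, within $\varepsilon$ of $g$ on $S$, with the following property. For every sufficiently large $h$, a composition of MLP layers of $\mathbb R^h$ sends $(z,0)$ to $(\tilde g(z),0)$ for all $z\in S$.*

The proof is in Appendix A.

## 3 Certificates for gradient-descent-type Transformers

### 3.1 Lipschitz attention layer

Let $U\subset\mathbb R^h$ be compact, $A\in\mathbb R^{h\times h}$ and $\eta\ge0$. For $\alpha\in\mathcal P(U)$ and $z\in\mathbb R^h$, set
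$$Z_\alpha(z)=\int e^{\langle z,Ay\rangle}d\alpha(y),\qquad\phi_\alpha=\eta\log Z_\alpha,\qquad\Gamma(\alpha,z)=z-\nabla\phi_\alpha(z).$$
We call $\Gamma$ an attention layer on $U$ with *margin* $\gamma\in[0,1]$ if
$$\eta\sup_{y\in U}|Ay|^2\le2-\gamma.$$
Margin zero is exactly the step-size condition of Furuya et al. (2026).

The Hessian $\nabla^2\phi_\alpha(z)$ is $\eta$ times the covariance of $Ay$ under the tilted measure $\alpha_z=e^{\langle z,Ay\rangle}\alpha/Z_\alpha(z)$. Thus $0\preceq\nabla^2\phi_\alpha\preceq(2-\gamma)I$ on all of $\mathbb R^h$, and $\Gamma(\alpha,\cdot)$ is $1$-Lipschitz.

We denote by $c(\Gamma)$ the *least* constant such that
$$|\Gamma(\alpha,z)-\Gamma(\beta,z)|\le c(\Gamma)W_1(\alpha,\beta)\qquad\text{for all }z\in U,\ \alpha,\beta\in\mathcal P(U).$$
It is finite by Furuya et al. (2026, Lemma 2).

**Lemma 2.** *For $\alpha\in\mathcal P(U)$ and $z\in U$, the map*
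$$G_{\alpha,z}(y)=\frac{e^{\langle z,Ay\rangle}}{Z_\alpha(z)}\big(\eta Ay-\nabla\phi_\alpha(z)\big)$$
*is $c(\Gamma)$-Lipschitz on $U$. Moreover, for every $\beta\in\mathcal P(U)$,*
$$\Gamma(\alpha,z)-\Gamma(\beta,z)=\frac{Z_\alpha(z)}{Z_\beta(z)}\int G_{\alpha,z}\,d(\beta-\alpha).$$

The proof is in Appendix B.

### 3.2 Lipschitz deep Transformer

**Definition 3 (Transformer).** A Transformer with margin $\gamma$ consists of an affine map $Q:\mathbb R^d\to\mathbb R^h$, a linear map $P:\mathbb R^h\to\mathbb R^m$, MLP layers $F_1,\dots,F_L$, and attention layers $\Gamma_1,\dots,\Gamma_L$ with margin $\gamma$. Their compact domains $\Omega_\ell$ satisfy $Q(\Omega)\subset\Omega_1$ and $F_\ell(\Gamma_\ell(\mathcal P(\Omega_\ell)\times\Omega_\ell))\subset\Omega_{\ell+1}$. The hidden states and the output are
$$u_1^\mu=Q,\qquad u_{\ell+1}^\mu(x)=F_\ell\Big(\Gamma_\ell\big((u_\ell^\mu)_\sharp\mu,\,u_\ell^\mu(x)\big)\Big),\qquad\Lambda(\mu,x)=Pu_{L+1}^\mu(x).$$

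For $m=1$ and $\gamma=0$, these Transformers form the class $\mathcal K(\mathcal X,\mathbb R)$ of Furuya et al. (2026).

**Definition 4 (Certificates).** With $c_\ell=c(\Gamma_\ell)$, the query and context certificates of a Transformer are
$$q_\Lambda=\|P\|\,\|Q\|,\qquad\kappa_\Lambda=q_\Lambda\Big(\prod_{\ell=1}^L(1+c_\ell)-1\Big).$$

These are the bounds obtained by composition. Indeed, every $u_\ell^\mu$ is $\|Q\|$-Lipschitz. The number $d_\ell=\sup_\Omega|u^\mu_\ell-u^\nu_\ell|+\|Q\|W_1(\mu,\nu)$ therefore bounds the distance between the two hidden contexts, and so $d_{\ell+1}\le(1+c_\ell)d_\ell$. This gives
$$W_1\big((u^\mu_\ell)_\sharp\mu,(u^\nu_\ell)_\sharp\nu\big)\le d_\ell\le\|Q\|\,W_1(\mu,\nu)\prod_{j<\ell}(1+c_j),\tag{3}$$
and then
$$|\Lambda(\mu,x)-\Lambda(\nu,y)|\le q_\Lambda|x-y|+\kappa_\Lambda W_1(\mu,\nu).$$
We use the optimal constants $c_\ell$. Our lower bounds thus remain valid if the $c_\ell$ are replaced by any computable upper estimates.

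## 4 Approximation result

### 4.1 Main results

For $q\in[1,\infty]$, we define the *price of certification* by
$$K_\gamma(\varepsilon,q)=\sup_{\Lambda^*\in\mathcal C_{1,C}}\ \inf\Big\{\kappa_\Lambda:\ q_\Lambda\le q,\ \ \sup_{\mathcal X}|\Lambda-\Lambda^*|\le\varepsilon\Big\}.$$
The infimum runs over Transformers with margin $\gamma$, of arbitrary depth and width.

For finite $\Omega$, let $D(\Omega)$ be the least $D$ for which some Euclidean norm satisfies $|\xi|\le\|\xi\|_{\rm KR}\le D|\xi|$ on the measures of mass zero. This is the Banach–Mazur distance from the transportation cost space of $\Omega$ to Euclidean space.

**Theorem 5.** *Let $\gamma\in[0,1]$.*

1. *For $q\in(1,\infty]$ and $0<\varepsilon\le C\operatorname{diam}(\Omega)/32$,*
$$C\sqrt{N(\varepsilon/C)}\ \lesssim\ K_\gamma(\varepsilon,q)\ \lesssim\ \frac{C\sqrt{N(\varepsilon/C)}}{\sqrt{1-q^{-2}}}.$$
2. *If $\Omega$ is finite, then $\lim_{\varepsilon\to0}K_\gamma(\varepsilon,\infty)=C\,D(\Omega)$.*

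In particular, some finite pair of certificates suffices to approximate all of $\mathcal C_{1,C}$ if and only if $\Omega$ is finite. For $n$ tokens on a line, the transportation cost space is isometric to $\ell_1^{n-1}$, so the limit in (2) is $C\sqrt{n-1}$.

The upper bound in Theorem 5 degenerates at $q=1$, the value needed for nonexpansive iterations. The next theorem shows that the price does increase there.

**Theorem 6.** *Let $\Omega=[0,1]^d$ with $d\ge2$. There is $\varepsilon_d>0$ such that, for $\gamma\in(0,1]$, $q\in[1,2]$ and $0<\varepsilon\le\min\{1,\varepsilon_dC\}$,*
$$\gamma\,\frac{C\,(C/\varepsilon)^{d/2}}{\sqrt{q-1+\varepsilon}}\ \lesssim\ K_\gamma(\varepsilon,q)\ \lesssim\ \frac{C\,(C/\varepsilon)^{d/2}}{\sqrt{q-1+\varepsilon}}.$$
*One scalar target, independent of $\varepsilon$, $q$ and $\gamma$, gives the lower bound.*

The competition between the certificates also occurs for a target that reads only one number from the context.

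**Theorem 7.** *Let $\Omega$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. Let $\gamma\in[0,1]$ and $q,\kappa\in(0,\infty)$. The map*
$$\Lambda^*(\mu,x)=\exp\Big(\mathrm iC\int y_1\,d\mu(y)\Big)\,(x_1+\mathrm ix_2)\in\mathbb C=\mathbb R^2$$
*belongs to $\mathcal C_{1,C}$. It is a uniform limit of Transformers with margin $\gamma$, $q_\Lambda\le q$ and $\kappa_\Lambda\le\kappa$ if and only if*
$$\frac1{q^2}+\frac{C^2}{\kappa^2}\le1.$$

For $q=1$, no finite context certificate is enough for this target.

### 4.2 Proof of the upper bounds

One nontrivial attention layer suffices for all the upper bounds.

**Lemma 8.** *Let $\Phi:\Omega\to\mathbb R^n$ be a feature map, let $a,b>0$, and suppose that $f:\mathcal X\to\mathbb R^m$ satisfies*
$$|f(\mu,x)-f(\nu,y)|\le a|x-y|+b\,|\Phi(\mu-\nu)|.$$
*If $q,\kappa\in(0,\infty)$ and $(a/q)^2+(b/\kappa)^2\le1$, then $f$ is a uniform limit of Transformers with margin $1$, $q_\Lambda\le q$ and $\kappa_\Lambda\le\kappa$.*

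**Lemma 9.** *For every $r>0$, there are a map $p:\mathcal P(\Omega)\to\mathcal P(\Omega)$ and a finite-dimensional feature map $\Phi$ such that*
$$W_1(p\mu,\mu)\le2r,\qquad W_1(p\mu,p\nu)\le12\cdot5^d\sqrt{N(r)}\,|\Phi(\mu-\nu)|.$$

The proofs are in Appendices C and D.

Let $\Lambda^*\in\mathcal C_{1,C}$, $x_0\in\Omega$ and $r=\varepsilon/(8C)$. For $\theta\in[0,1)$ with $\theta\operatorname{diam}\Omega\le\varepsilon/2$, define
$$f(\mu,x)=(1-\theta)\Lambda^*(p\mu,x)+\theta\Lambda^*(p\mu,x_0).$$
Then $|f-\Lambda^*|\le3\varepsilon/4$. Lemma 8 applies with $a=1-\theta$ and $b=12\cdot5^dC\sqrt{N(r)}$. Using (1), we obtain, for $q>1-\theta$,
$$K_\gamma(\varepsilon,q)\lesssim\frac{C\sqrt{N(\varepsilon/C)}}{\sqrt{1-(1-\theta)^2/q^2}}.$$
The choice $\theta=0$ gives the upper bound in Theorem 5(1). For Theorem 6, take $\theta=\varepsilon/(2\sqrt d)$. Then $N(\varepsilon/C)\lesssim(C/\varepsilon)^d$ and $1-(1-\theta)^2/q^2\ge(q-1+\theta)/2$.

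For finite $\Omega$, take $\Phi(y)=\delta_y-\delta_{x_0}$, with an optimal Euclidean norm. Apply Lemma 8 to $\Lambda^*$ with $a=1$ and $b=CD(\Omega)$, and let $q\to\infty$. This gives $K_\gamma(\varepsilon,\infty)\le CD(\Omega)$.

The target of Theorem 7 satisfies the hypothesis of Lemma 8 with $\Phi(y)=y_1$, $a=1$ and $b=C$. This proves both its membership in $\mathcal C_{1,C}$ and the sufficiency of the stated condition.

### 4.3 Proof of the lower bounds in Theorem 5

Fix a Transformer and two contexts $\mu,\nu$. Write $u_\ell=u_\ell^\mu$ and $u'_\ell=u_\ell^\nu$, and set
$$\alpha_\ell=(u_\ell)_\sharp\mu,\qquad\beta_\ell=(u_\ell)_\sharp\nu,\qquad\alpha'_\ell=(u'_\ell)_\sharp\nu.$$
Passing from $\alpha_\ell$ to $\beta_\ell$ reweights the tokens, and passing from $\beta_\ell$ to $\alpha_\ell'$ moves them. Define
$$\delta_\ell(x)=|u_\ell(x)-u'_\ell(x)|,\qquad a_\ell(x)=|\Gamma_\ell(\alpha_\ell,u_\ell(x))-\Gamma_\ell(\beta_\ell,u_\ell(x))|,$$
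$$e_\ell(x)=a_\ell(x)+c_\ell\int\delta_\ell\,d\nu,\qquad\Delta(x)=\|P\|\sum_{\ell=1}^Le_\ell(x).$$
Since $W_1(\beta_\ell,\alpha'_\ell)\le\int\delta_\ell\,d\nu$ and every layer is $1$-Lipschitz in the query,
$$\delta_1=0,\qquad\delta_{\ell+1}\le\delta_\ell+e_\ell,\qquad|\Lambda(\mu,x)-\Lambda(\nu,x)|\le\Delta(x).\tag{4}$$

Around a fixed context, one feature map controls all the layers at once.

**Lemma 10.** *For every Transformer and every $(\mu,x)\in\mathcal X$, there is a feature map $\Phi$ such that*
$$\Delta(x)\le\frac{1+t}{1-t}\,\kappa_\Lambda\,|\Phi(\nu-\mu)|$$
*for all $t\in(0,1)$ and all $\nu\in\mathcal P(\Omega)$ with $(1-t)\mu\le\nu\le(1+t)\mu$.*

The proof is in Appendix E. Since $\Phi$ does not depend on $\nu$, we may choose $\nu$ at random. The targets below are scalar. For $m>1$, place them in the first coordinate.

**Part (1).** Put $r=32\varepsilon/C$, and let $S$ be an $r$-separated set of size $N(r)\ge2$. For $s\in S$, choose a nearest other point $s'\in S$, and put $\rho_s=|s-s'|\ge r$.

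Color the points red or blue independently and uniformly. The expected number of red points $s$ with $s'$ blue is $N(r)/4$. Hence there is $S_0\subset S$, of size $n\ge N(r)/4$, such that $s'\notin S_0$ for all $s\in S_0$. With sums over $S_0$, define
$$Y=\sum_s\frac2{\rho_s}\le\frac{2n}r,\qquad\mu=\frac1Y\sum_s\frac{\delta_s+\delta_{s'}}{\rho_s},\qquad\nu_\sigma=\mu+\frac1{2Y}\sum_s\sigma_s\frac{\delta_s-\delta_{s'}}{\rho_s}.$$
These are probability measures, and $\mu/2\le\nu_\sigma\le3\mu/2$.

Consider the function equal to $\sigma_s\rho_s/2$ on $S_0$ and to zero on $S\setminus S_0$. It is $1$-Lipschitz, because the distance between distinct points $s,v\in S$ is at least $\max\{\rho_s,\rho_v\}$. Testing against an extension of it to $\Omega$ gives
$$CW_1(\nu_\sigma,\mu)\ge\frac{Cn}{4Y}\ge4\varepsilon.$$
Let $\Lambda$ be within $\varepsilon$ of the target $(\nu,x)\mapsto CW_1(\nu,\mu)$, and fix $x$. By (4), Lemma 10 with $t=1/2$, and (2),
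$$\frac{Cn}{8Y}\le\mathbb E\,|\Lambda(\nu_\sigma,x)-\Lambda(\mu,x)|\le3\kappa_\Lambda\frac{\sqrt n}{2Y}.$$
Thus $\kappa_\Lambda\ge C\sqrt n/12\ge C\sqrt{N(r)}/24$, and (1) completes the proof.

**Part (2).** The limit exists by monotonicity. Let $\kappa$ be any larger number, and let $\mu$ be uniform on $\Omega$. There are Transformers $\Lambda_j$ with $\kappa_{\Lambda_j}\le\kappa$ that are within $1/j$ of $CW_1(\cdot,\mu)$. Lemma 10 gives feature maps $\Phi_j$ such that
$$C\|\xi\|_{\rm KR}-\frac2j\le\frac{1+t}{1-t}\,\kappa\,|\Phi_j\xi|$$
whenever $\xi$ has mass zero and $-t\mu\le\xi\le t\mu$.

The quadratic forms $|\Phi_j\xi|^2$ are bounded by $\|\xi\|_{\rm KR}^2$ on a finite-dimensional space. A subsequence therefore converges to a quadratic form $|\xi|_*^2\le\|\xi\|_{\rm KR}^2$. The limiting inequality is homogeneous in $\xi$ and $\mu$ has full support, so it holds for every $\xi$ of mass zero. Letting $t\to0$ gives $C\|\xi\|_{\rm KR}\le\kappa|\xi|_*$. Hence $\kappa\ge CD(\Omega)$. ∎

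### 4.4 Proof of the lower bounds in Theorems 6 and 7

The main tool is an inequality for closed polygons of queries. It compares the output at each vertex under $\mu$ with the output at the next vertex under $\nu$.

**Lemma 11.** *Let $\Lambda$ have margin $\gamma$. Let $x^1,\dots,x^n\in\Omega$ and $x^{n+1}=x^1$, and put*
$$E=\frac1n\sum_{i=1}^n\Big(|\Lambda(\mu,x^i)-\Lambda(\nu,x^{i+1})|^2-q_\Lambda^2\,|x^i-x^{i+1}|^2\Big).$$

1. *If $\mu$ and $\nu$ are Dirac masses, then $E\le\kappa_\Lambda^2W_1(\mu,\nu)^2$.*
2. *If $\gamma>0$ and $\mu/2\le\nu\le3\mu/2$, then $\displaystyle E\le\frac{55}{\gamma^2}\cdot\frac1n\sum_{i=1}^n\Delta(x^i)^2$.*

The proof is in Appendix F. The triangle inequality alone would leave a term of first order in the change of context. The gradient structure of attention removes this term when we sum around the polygon. A general target in $\mathcal C_{1,C}$ has no such cancellation.

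**Necessity in Theorem 7.** Lemma 11(1) passes to uniform limits, with $q,\kappa$ in place of the certificates. Fix $s>0$ and let $n$ be large. Take the $x^i$ to be the $n$-th roots of unity in the first coordinate plane, in counterclockwise order. Let $\mu$ and $\nu$ be the Dirac masses at $0$ and at $(2\pi s/n,0,\dots,0)$. Then
$$4\sin^2\frac{\pi(1+Cs)}n\le4q^2\sin^2\frac\pi n+\kappa^2\Big(\frac{2\pi s}n\Big)^2.$$
Letting $n\to\infty$ gives $(1+Cs)^2\le q^2+\kappa^2s^2$. The choice $s=Cq^2/\kappa^2$ yields $1+C^2q^2/\kappa^2\le q^2$, as required. ∎

For Theorem 6, we need a scalar target with a nonzero first-order term. In the first coordinate plane, let
$$v_0=(0,0),\quad v_1=(0,\tfrac12),\quad v_2=(1,\tfrac12),\quad v_3=(1,0),$$
and define
$$g_w(x)=\min\big\{|x-v_0|-w,\ |x-v_1|,\ |x-v_2|,\ |x-v_3|\big\}.$$

**Lemma 12.** *Let $j\ge2$ be an integer, $\lambda=1/(4j)$ and $n=12j$. Let $x^1=v_0,x^2,\dots,x^n$ traverse the rectangle $v_0v_1v_2v_3$ in steps of length $\lambda$. For $0\le w\le\lambda$,*
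$$\Big(\frac1n\sum_{i=1}^n|g_0(x^i)-g_w(x^{i+1})|^2\Big)^{1/2}\ge\lambda+\frac w{25}.$$

The proof is in Appendix G.

**The lower bound in Theorem 6.** Let $\mu$ be Lebesgue measure on the cube. The target is
$$\Lambda^*(\nu,x)=g_{CW_1(\nu,\mu)}(x),$$
which belongs to $\mathcal C_{1,C}$. Suppose that $\Lambda$ is within $\varepsilon$ of $\Lambda^*$ and that $q_\Lambda\le q$.

*Step 1: Random contexts.* Divide $\Omega$ into $J^d$ cubes of side $1/J$, and halve each along the first coordinate. Let $\xi_k$ have density $1/2$ on one half of the $k$-th cube and $-1/2$ on the other. Set $\nu_\sigma=\mu+\sum_k\sigma_k\xi_k$, so that $\mu/2\le\nu_\sigma\le3\mu/2$.

Translating one half onto the other gives $\|\xi_k\|_{\rm KR}\le J^{-d-1}/8$. For a lower bound, take the function that equals, on each half-cube, the distance to its boundary multiplied by the sign of $\nu_\sigma-\mu$. This function is $1$-Lipschitz. By scaling, its integral against $\nu_\sigma-\mu$ is $b_d/J$ for a constant $b_d>0$. Hence
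$$\frac{b_d}J\le W_1(\nu_\sigma,\mu)\le\frac1{8J}.$$
Set $\varepsilon_d=b_d/200$ and $J=\lfloor\varepsilon_dC/\varepsilon\rfloor\ge\varepsilon_dC/(2\varepsilon)$. For every $\sigma$, the number $w=CW_1(\nu_\sigma,\mu)$ then satisfies
$$200\varepsilon\le w\le B_d\,\varepsilon,\qquad B_d=50/b_d.$$
By Lemma 10 and (2), for each fixed $x$,
$$\mathbb E\,\Delta(x)^2\le\frac9{64}\,\kappa_\Lambda^2\,J^{-d-2}.\tag{5}$$

*Step 2: A polygon of queries.* Put $\zeta=q-1+\varepsilon$, and assume first that $\zeta\le1/(12B_d)$. Take $j=\lceil2\zeta/\varepsilon\rceil\ge2$ in Lemma 12. The polygon does not depend on $\sigma$, and
$$w\le\frac\varepsilon{12\zeta}\le\lambda\le\frac\varepsilon{8\zeta}.$$
Both $2\varepsilon$ and $(q-1)\lambda$ are at most $w/100$. Lemma 12 and Minkowski's inequality give
$$\Big(\frac1n\sum_i|\Lambda(\mu,x^i)-\Lambda(\nu_\sigma,x^{i+1})|^2\Big)^{1/2}\ge\lambda+\frac w{25}-2\varepsilon\ge q\lambda+\frac w{50}.$$
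Therefore $E\ge\lambda w/25\ge2\varepsilon^2/(3\zeta)$ for every $\sigma$. We apply Lemma 11(2), take expectations, and use (5):
$$\kappa_\Lambda^2\gtrsim\frac{\gamma^2\varepsilon^2J^{d+2}}\zeta\gtrsim\frac{\gamma^2C^2(C/\varepsilon)^d}\zeta.\tag{6}$$

*Step 3: The remaining range.* Suppose that $\zeta>1/(12B_d)$. Since $g_w(v_0)=-w$, inequality (4) gives $\Delta(v_0)\ge w-2\varepsilon\ge198\varepsilon$. By (5), $\kappa_\Lambda^2\gtrsim\varepsilon^2J^{d+2}$. This implies (6), because $\gamma^2/\zeta\lesssim1$. ∎

## 5 Discussion

The approximants of Furuya et al. (2026) have true context constant at most $C$. Theorem 5 shows that no improvement of the estimate for a single attention layer can make their layerwise bound comparable to $C$ on an infinite token set. Additional depth does not help either, since one nontrivial attention layer already attains the optimal order. Certifying the constant $C$ for the whole target class requires more information than one Euclidean Lipschitz constant per layer and input.

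The obstruction is present for finite contexts. In the proof of Theorem 5(1), take $S$ to be a grid of $J^d$ points with spacing $1/J$, where $J$ is even, and match its points in neighboring pairs. Let $S_0$ contain one point of each pair. Then $\mu$ and all the $\nu_\sigma$ are empirical measures of $T=2J^d$ tokens. Accuracy $C/(32J)$ on contexts of this one length forces $\kappa_\Lambda\ge C\sqrt T/24$.

Three points remain open. First, the lower bound of Theorem 6 degenerates at the maximal attention step, $\gamma=0$. Theorems 5 and 7 show that both obstructions persist there, but we do not know whether their costs multiply. Second, the polygon argument needs $d\ge2$. On an interval, our bounds place the exponent for $q=1$ between $1/2$ and $1$. Third, our constructions optimize the certificates only. We do not bound their size, and we do not show that their true context constant can be kept at $C$ at the same time.

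## A Proof of Lemma 1

Goujon (2026, Theorem 1) states that a $1$-Lipschitz map from a compact subset of $\mathbb R^n$ to $\mathbb R^{n'}$ is a uniform limit of compositions of coordinatewise ReLUs and affine maps of spectral norm at most one. Let $\tilde g$ be such a composition, and pad all its layers with zeros to a common width $h$. It suffices to realize each factor on an arbitrary compact set.

The ReLU is the MLP layer with $W=-I$, $b=0$ and $\tau=1$.

For a unit vector $w$, $\tau\in[0,2]$ and sufficiently large $b$, the layer $z\mapsto z-\tau w\operatorname{ReLU}(\langle w,z\rangle+b)$ agrees on the compact set with
$$z\mapsto(I-\tau ww^\top)z-\tau bw.$$
The matrices $I-\tau ww^\top$ include all hyperplane reflections and all scalings of one coordinate by a factor in $[0,1]$. By the singular value decomposition, they generate all matrices of norm at most one.

Finally, for large $b$, the two layers with $\tau=2$ and parameters $(w,b)$ and $(-w,t/2-b)$ compose to the translation by $tw$ on the compact set. This allows any bias. ∎

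## B Proof of Lemma 2

By the definition of $G_{\alpha,z}$,
$$\int G_{\alpha,z}\,d\beta=\frac{Z_\beta(z)}{Z_\alpha(z)}\big(\nabla\phi_\beta(z)-\nabla\phi_\alpha(z)\big).$$
This vanishes for $\beta=\alpha$, and the stated identity follows.

For $y\in U$, put $\beta_y=(1-s)\alpha+s\delta_y$. The identity gives $\Gamma(\alpha,z)-\Gamma(\beta_y,z)=sG_{\alpha,z}(y)+O(s^2)$ as $s\to0$. Since $W_1(\beta_y,\beta_{y'})\le s|y-y'|$,
$$s\,|G_{\alpha,z}(y)-G_{\alpha,z}(y')|\le c(\Gamma)\,s\,|y-y'|+O(s^2).$$
Divide by $s$ and let $s\to0$. ∎

## C Proof of Lemma 8

Put $c=\kappa/q$. By the Cauchy–Schwarz inequality,
$$|f(\mu,x)-f(\nu,y)|\le q\,\big|(x,c\,\Phi\mu)-(y,c\,\Phi\nu)\big|.$$
Kirszbraun's theorem gives a $1$-Lipschitz map $g:\mathbb R^{d+n}\to\mathbb R^m$ with $f(\mu,x)=q\,g(x,c\,\Phi\mu)$. Fix $s>0$, and take the width $h$ sufficiently large. Consecutive MLP layers are separated by attention layers with $\eta=0$, for which $c_\ell=0$.

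**Step 1: Computing the features.** Let $Q(y)=(y,sy,0)$, so that $\|Q\|=\sqrt{1+s^2}$. Apply Lemma 1 to the map $v\mapsto s\Phi(v/s)$ on $s\Omega$, leaving the first $d$ coordinates untouched. The resulting token map is
$$u(y)=(y,s\tilde\Phi(y),0,0)\in\mathbb R^d\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{h-d-2n},$$
where $\tilde\Phi$ is $1$-Lipschitz and within $s$ of $\Phi$.

**Step 2: Averaging.** We use attention with vanishing scores, as in the proof of Lemma 13 of Furuya et al. (2026). On the domain $U=u(\Omega)$, take
$$A(z_1,z_2,z_3,z_4)=(0,0,-tz_2,0),\qquad\eta=\frac c{ts}.$$
For small $t>0$, we have $\eta\sup_U|Az|^2=cts\sup_\Omega|\tilde\Phi|^2\le1$, so the layer has margin $1$. All scores $\langle z,Az'\rangle$ with $z,z'\in U$ vanish. Hence
$$\Gamma(u_\sharp\mu,u(x))=(x,\ s\tilde\Phi(x),\ c\,\tilde\Phi\mu,\ 0).$$
Every measure in $\mathcal P(U)$ has the form $u_\sharp\mu$, and $u(y)\mapsto\tilde\Phi(y)$ is $1$-Lipschitz on $U$. Thus $c(\Gamma)\le c$.

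**Step 3: The output.** Apply Lemma 1, with accuracy $s$, to $(z_1,z_2,z_3)\mapsto g(z_1,z_3)$ on the compact set reached in Step 2. Let $P$ be $q/\sqrt{1+s^2}$ times the projection onto the first $m$ coordinates. Then $q_\Lambda=q$ and $\kappa_\Lambda\le qc=\kappa$. Moreover,
$$\big|\sqrt{1+s^2}\,\Lambda-f\big|\le q(1+c)s.$$
Since $f$ is bounded, $\Lambda\to f$ uniformly as $s\to0$. ∎

## D Proof of Lemma 9

Let $S\subset\Omega$ be $r$-separated of size $N(r)$. For $s\in S$, put $\chi_s(y)=(2r-|y-s|)_+$. By maximality, $\sum_s\chi_s\ge r$ on $\Omega$. By volume comparison, at most $5^d$ terms are nonzero at any point. Define
$$p_y=\frac{\sum_s\chi_s(y)\delta_s}{\sum_s\chi_s(y)},\qquad p\mu=\int p_y\,d\mu(y).$$
Each $p_y$ is supported within $2r$ of $y$, so $W_1(p\mu,\mu)\le2r$.

We claim that $W_1(p_y,p_{y'})\le B|y-y'|$ with $B=12\cdot5^d$. If $|y-y'|\ge r$, the left side is at most $4r+|y-y'|\le5|y-y'|$. Otherwise, both measures are supported within $3r$ of $y$, and
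$$W_1(p_y,p_{y'})\le3r\sum_s|p_y(s)-p_{y'}(s)|\le3r\cdot\frac2r\sum_s|\chi_s(y)-\chi_s(y')|\le B|y-y'|.$$

John's theorem gives a Euclidean norm on the measures of mass zero on $S$ such that $|\xi|\le\|\xi\|_{\rm KR}\le\sqrt{N(r)}\,|\xi|$. Fix $s_0\in S$. Then $\Phi(y)=(p_y-\delta_{s_0})/B$ is a feature map for this norm, and $B\,\Phi(\mu-\nu)=p\mu-p\nu$. ∎

## E Proof of Lemma 10

If $\kappa_\Lambda=0$, then $P=0$, or $Q$ is constant, or every $c_\ell$ vanishes. In each case $\Delta=0$. Assume that $\kappa_\Lambda>0$. A layer with $c_\ell=0$ has $a_\ell=e_\ell=0$, and we omit it from the sums.

**Step 1: One layer.** Put $\xi=\nu-\mu$. For $y\in\Omega$, define
$$\Phi_{\ell,y}=\frac1{\|Q\|c_\ell}\,G_{\alpha_\ell,u_\ell(y)}\circ u_\ell,$$
where $G$ is associated with $\Gamma_\ell$. By Lemma 2, this is a feature map. It depends on neither $\nu$ nor $t$. Since $Z_{\beta_\ell}\ge(1-t)Z_{\alpha_\ell}$, the same lemma gives
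$$a_\ell(y)\le\frac{\|Q\|c_\ell}{1-t}\,|\Phi_{\ell,y}\xi|.\tag{7}$$

**Step 2: Propagation.** Write $\bar\delta_\ell=\int\delta_\ell\,d\nu$, $\bar a_\ell=\int a_\ell\,d\nu$ and $\pi_\ell=\prod_{i>\ell}(1+c_i)$. Integrating (4) gives $\bar\delta_{\ell+1}\le(1+c_\ell)\bar\delta_\ell+\bar a_\ell$. Hence
$$\sum_\ell c_\ell\bar\delta_\ell\le\sum_j\bar a_j\sum_{\ell>j}c_\ell\prod_{j<i<\ell}(1+c_i)=\sum_j(\pi_j-1)\bar a_j.$$
We now use $\nu\le(1+t)\mu$. Doing so after solving the recursion costs the factor $1+t$ only once. With (7), we obtain
$$\Delta(x)\le\frac{1+t}{1-t}\sum_\ell q_\Lambda c_\ell\Big(|\Phi_{\ell,x}\xi|+(\pi_\ell-1)\int|\Phi_{\ell,y}\xi|\,d\mu(y)\Big).$$

**Step 3: A single feature map.** The weights in this sum have total mass
$$q_\Lambda\sum_\ell c_\ell\pi_\ell=q_\Lambda(\pi_0-1)=\kappa_\Lambda.$$
The sum therefore equals $\kappa_\Lambda\int|\Phi_{\ell,y}\xi|\,d\omega(\ell,y)$ for a probability measure $\omega$ that depends on neither $\nu$ nor $t$. Define $\Phi:\Omega\to L^2(\omega;\mathbb R^h)$ by $\Phi(v)(\ell,y)=\Phi_{\ell,y}(v)$. This is a feature map, and the Cauchy–Schwarz inequality gives $\int|\Phi_{\ell,y}\xi|\,d\omega\le|\Phi\xi|$. ∎

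## F Proof of Lemma 11

Set $\Sigma_\ell=\sum_i|u_\ell(x^i)-u'_\ell(x^{i+1})|^2$. Since $u_1=u_1'=Q$,
$$nE\le\|P\|^2(\Sigma_{L+1}-\Sigma_1).\tag{8}$$
MLP layers do not increase these sums, so only the attention layers need to be estimated.

**(1)** The hidden contexts are Dirac masses. Each attention layer therefore acts as a translation under either context. Let $b_\ell$ be the difference of the two translation vectors. By (3) and the definition of $c_\ell$,
$$\|P\|\sum_\ell|b_\ell|\le\kappa_\Lambda W_1(\mu,\nu).$$
Also, $\delta_\ell\le\sum_{j<\ell}|b_j|$. Expanding the squares and reindexing around the polygon gives
$$\Sigma_{\ell+1}-\Sigma_\ell\le2\Big\langle b_\ell,\sum_i\big(u_\ell(x^i)-u'_\ell(x^i)\big)\Big\rangle+n|b_\ell|^2\le n\Big(2|b_\ell|\sum_{j<\ell}|b_j|+|b_\ell|^2\Big).$$
The right sides sum to $n(\sum_\ell|b_\ell|)^2$, and (8) proves the claim.

**(2)** Every $C^2$ function with $0\preceq\nabla^2\phi\preceq(2-\gamma)I$ on $\mathbb R^h$ satisfies (Nesterov, 2004, Theorem 2.1.5)
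$$\langle\nabla\phi(z),z-z'\rangle\ge\phi(z)-\phi(z')+\frac{|\nabla\phi(z)-\nabla\phi(z')|^2}{2(2-\gamma)}.\tag{9}$$
Adding the same inequality with $z$ and $z'$ exchanged gives
$$|\nabla\phi(z)-\nabla\phi(z')|^2\le(2-\gamma)\langle\nabla\phi(z)-\nabla\phi(z'),z-z'\rangle.\tag{10}$$
Fix $\ell$. Let $\phi,\tilde\phi,\phi'$ be the potentials of $\Gamma_\ell$ for the measures $\alpha_\ell,\beta_\ell,\alpha'_\ell$, respectively. Put $\psi=\phi-\phi'$.

**Step 1: Separating the two queries.** For $z,z'\in\mathbb R^h$, let $X=\nabla\phi(z)-\nabla\phi'(z')$. Add (9) for $\phi$ at $(z,z')$ and for $\phi'$ at $(z',z)$:
$$2\langle X,z-z'\rangle\ge2\psi(z)-2\psi(z')+\frac{|X-\nabla\psi(z')|^2+|X-\nabla\psi(z)|^2}{2-\gamma}.$$
For every vector $b$, the Cauchy–Schwarz inequality gives
$$\frac{|X|^2}2\le\frac{|X-b|^2}{2-\gamma}+\frac{|b|^2}\gamma.$$
Using this with $b=\nabla\psi(z)$ and $b=\nabla\psi(z')$, we obtain
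$$|z-z'-X|^2\le|z-z'|^2+2\psi(z')-2\psi(z)+\frac{|\nabla\psi(z)|^2+|\nabla\psi(z')|^2}\gamma.$$
The left side is $|\Gamma_\ell(\alpha_\ell,z)-\Gamma_\ell(\alpha_\ell',z')|^2$. Each error term depends on only one of $z$ and $z'$. We may therefore sum with $z=u_\ell(x^i)$ and $z'=u'_\ell(x^{i+1})$, and shift the index in the terms containing $z'$. This gives
$$\Sigma_{\ell+1}\le\Sigma_\ell+\sum_iR_\ell(x^i),\tag{11}$$
where, now with $z=u_\ell(x)$ and $z'=u_\ell'(x)$ for the *same* query $x$,
$$R_\ell(x)=2\psi(z')-2\psi(z)+\frac{|\nabla\psi(z)|^2+|\nabla\psi(z')|^2}\gamma.$$

**Step 2: Estimating the remainder.** Fix $x$, and write $e=e_\ell(x)$ and $\delta=\delta_\ell(x)$. By the definition of $e_\ell$,
$$|\nabla\psi(z)|\le e,\qquad|\nabla\tilde\phi-\nabla\phi'|\le e\ \text{ on }\Omega_\ell.$$
Let $M=\langle\nabla\phi(z')-\nabla\phi(z),z'-z\rangle\ge0$, and define $\tilde M$ and $M'$ in the same way from $\tilde\phi$ and $\phi'$. Both $z$ and $z'$ lie in $\Omega_\ell$, so $\tilde M\le M'+2e\delta$.

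We have $\alpha_\ell\le2\beta_\ell$ and $Z_{\beta_\ell}\le\frac32Z_{\alpha_\ell}$. Hence the tilted measures satisfy $(\alpha_\ell)_v\le3(\beta_\ell)_v$ for every $v\in\mathbb R^h$. A variance is the least mean squared distance to a constant, so $\nabla^2\phi\preceq3\nabla^2\tilde\phi$ everywhere. Integrating along the segment from $z$ to $z'$ gives
$$M\le3\tilde M\le3M'+6e\delta.$$
By the convexity of $\phi$ and $\phi'$,
$$\psi(z')-\psi(z)\le\langle\nabla\phi(z')-\nabla\phi'(z),z'-z\rangle\le M+e\delta\le3M'+7e\delta.$$
By (10),
$$|\nabla\psi(z')|^2\le\big(e+\sqrt{2M}+\sqrt{2M'}\big)^2\le3e^2+24M'+36e\delta.$$
Put $M'_\ell=M'$ and $w_\ell=2e\delta+e^2$. Since $\gamma\le1$, these estimates give
$$R_\ell(x)\le\frac{30M'+50e\delta+4e^2}\gamma\le\frac{30M'_\ell+25w_\ell}\gamma.\tag{12}$$

**Step 3: Summing over the layers.** By (10),
$$|\Gamma_\ell(\alpha'_\ell,z)-\Gamma_\ell(\alpha'_\ell,z')|^2\le\delta^2-\gamma M'_\ell.$$
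Replacing $\alpha'_\ell$ by $\alpha_\ell$ in the first term moves it by at most $e$. Therefore
$$\delta_{\ell+1}(x)^2\le\delta_\ell(x)^2-\gamma M'_\ell+w_\ell.$$
Telescoping gives $\gamma\sum_\ell M'_\ell\le\sum_\ell w_\ell$. Also, $\delta_\ell\le\sum_{j<\ell}e_j$ by (4), so $\sum_\ell w_\ell\le(\sum_\ell e_\ell(x))^2$. It follows from (12) that
$$\|P\|^2\sum_\ell R_\ell(x)\le\frac{55}{\gamma^2}\Delta(x)^2.$$
Together with (8) and (11), this proves the claim. ∎

## G Proof of Lemma 12

The nodes $x^i$ include the corners of the rectangle and the midpoints of its sides. On each side, $g_0$ is the distance to the nearer endpoint. Hence $g_0(x^{i+1})-g_0(x^i)=\tau_i\lambda$ with $\tau_i\in\{-1,1\}$.

Let $I$ be the set of nodes for which $v_0$ is a nearest corner. They run from $(\frac12,0)$ through $v_0$ to $(0,\frac14)$. On $I$, we have $g_w=g_0-w$.

At the other nodes of the two sides through $v_0$, we have $|x-v_0|-g_0(x)\ge2\lambda$. On the remaining two sides, this difference is at least $(\sqrt2-1)/2>1/8\ge\lambda$. Thus $g_w=g_0$ at every node outside $I$.

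The steps that end in $I$ consist of one ascent to $(\frac12,0)$, then $2j$ descents to $v_0$, and then $j$ ascents. Their signs sum to $1-j\le-j/2$. Therefore
$$\frac1n\sum_i\big(\tau_i\lambda-w\mathbf 1_I(x^{i+1})\big)^2\ge\lambda^2+\frac{j\lambda w}n=\lambda^2+\frac{\lambda w}{12}.$$
Since $w\le\lambda$ and $\frac2{25}+\frac1{625}<\frac1{12}$, the right side is at least $(\lambda+w/25)^2$. ∎
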